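# Closed Forms and Topological Lower Bounds for Inverting the Multiplicative Matrix Compound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2\le k<m\le n$. A real $n\times m$ matrix of rank greater than $k$ is determined up to sign by its $k$th multiplicative compound. We ask how many formulas are needed to recover it. For odd $k$, we give a single closed form. For even $k$, we give $n(m-k)$ closed forms that together cover all inputs. No smaller number of continuous maps suffices if $n\ge 2k(m-k)+k-1$, or if $n$ is divisible by a power of two that is at least $m$. For $k=2$ and all sizes, the number $n(m-2)$ is optimal up to an additive term $2\log_2 n+13$. The lower bounds persist for approximate inversion. They come from a version of Flanders' theorem on matrices of bounded rank in which linear equations are replaced by odd continuous ones.

## 1 Introduction

The $k$th multiplicative compound $C_k(A)$ lists the minors of order $k$ of a matrix $A$. In systems theory, it turns statements about $k$-dimensional volumes into statements about vectors [1]. A design carried out on the compound must eventually be translated back to the matrix, which led Dey, Ofir and Grussler [2] to study the equation $C_k(A)=M$. When $\operatorname{rank}(A)>k$, they recover $A$ up to sign by an algorithm based on the singular value decomposition. For invertible $n\times n$ matrices and $k=n-1$, they give a closed form [2, Corollary 1], and they note that they know of none in general.

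This leaves two questions. (i) To which sizes can their closed form be extended? (ii) Where it cannot, how many formulas, each valid for some of the inputs, are needed?

We answer the first question completely. A single formula for all $n\times m$ matrices of rank greater than $k$ exists exactly when $k$ is odd or $n=m=k+1$. We answer the second exactly for two infinite families of sizes, and up to an additive logarithm for all sizes when $k=2$. The lower bounds rest on a result of independent interest. Flanders [3] proved that, for $m\le n$, at least $n(m-r)$ linear equations are needed to force an $n\times m$ matrix to have rank at most $r$. For our two families of sizes, we show that arbitrary odd continuous equations do no better.

The algebraic side has close precedents. Bruns and Conca proved uniqueness up to a root of unity [4, Proposition 4.1]. Their description of the algebra of minors [4, Theorem 3.1] also implies that polynomial identities of the kind in our Lemma 2 exist, and we supply an explicit one. For invertible $n\times n$ matrices, the condition that $k$ and $n$ are not both even appears in Shachar's work on regularity via minors [5].

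Counting the branches of an algorithm by topological means is due to Smale [6]. The invariant that arises here is the *level* of a space with an involution [7]. For matrices of full column rank, the cohomology of projective Stiefel manifolds [8, 9] bounds the level from below by the least $j>n-m$ for which $\binom nj$ is odd. This gives the case $r=m-1$ of our result under the divisibility condition. For $n=2^p-1$, however, it gives only $n-m+1$, whereas we obtain the exact value $n$ for every $n\ge 3m-4$. Our proofs borrow Hopf's argument for bilinear maps [10] and the use of cohomology operations in the vector field problem [11, 12]. Stolz [13] earlier used $K$-theory to determine the level of real projective spaces.

## 2 Preliminaries

This section fixes notation and collects the standard facts used in the proofs.

### 2.1 Notations

Matrices are real. Since $C_k(A^\top)=C_k(A)^\top$, we assume $m\le n$. We write $[n]=\{1,\dots,n\}$, and $\mathcal I_{n,k}$ for the set of increasing $k$-tuples in $[n]$. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{I,J}$, and a colon stands for all rows or all columns.

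The entries of $M=C_k(A)$ are $M(I,J)=\det(A_{I,J})$. We extend this notation to all $k$-tuples by antisymmetry. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the singular values are $\sigma_1\ge\sigma_2\ge\cdots$. A map $f$ is *odd* if $f(-A)=-f(A)$.

**Lemma 1** ([2, Theorem 1], [4, Proposition 4.1]). If $\operatorname{rank}(A)>k$, then $C_k(B)=C_k(A)$ holds exactly when $B=A$, or when $k$ is even and $B=-A$.

### 2.2 Odd Maps and Euler Classes

Let $\mathbb P$ be the projective space of $\mathbb R^{n\times m}$, with tautological line bundle $L$. The matrices of rank $j$ form a submanifold $\mathbb P_j$ of codimension $(n-j)(m-j)$. Those of rank greater than $r$ form an open set $\mathbb P_{>r}$. An odd continuous map $\mathbb R^{n\times m}\to\mathbb R^s$, restricted to the unit sphere, defines a section of $L^{\oplus s}$.

We write $H^*$ for cohomology with coefficients in $\mathbb F_2$, $\operatorname{Sq}$ for the total Steenrod square, and $w$ for the total Stiefel–Whitney class. We write $K$ for representable complex $K$-theory and $\psi^i$ for the Adams operations. In $K$-theory, a real bundle stands for its complexification. The absolute class underlying a relative class $u$ is $\bar u$. The first three facts below can be found in [14, 15].

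1. **Products.** If a space is covered by two open sets, and two classes vanish on one set each, then their product is zero. Classes $u,v$ relative to the same subspace satisfy $uv=\bar u v=\bar v u$.
2. **Euler classes in cohomology.** Let $V$ be a real bundle of rank $s$ over $X$. A section without zeros on $X'\subset X$ defines a class $\theta\in H^s(X,X')$ with $\bar\theta=w_s(V)$ and $\operatorname{Sq}\theta=w(V)\theta$. If $X$ is a manifold and $Y$ is a closed submanifold with normal bundle $\nu$, multiplication by the Thom class $u_\nu$ identifies $H^*(Y)$ with $H^*(X,X\setminus Y)$. Moreover, $\operatorname{Sq}u_\nu=w(\nu)u_\nu$.
3. **Euler classes in $K$-theory.** For a complex bundle $V$, such a section defines $\theta\in K(X,X')$ with $\bar\theta=\sum_i(-1)^i\Lambda^iV^*$. These classes multiply under direct sums. If $V=(L\otimes\mathbb C)^{\oplus t}$, then $\psi^i\theta=(1+L+\dots+L^{i-1})^t\theta$.
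4. **Projective space.** We have $H^*(\mathbb P)=\mathbb F_2[x]/(x^{nm})$, where $x=w_1(L)$. The group $\widetilde K(\mathbb P)$ is cyclic of order $2^{\lfloor(nm-1)/2\rfloor}$, generated by $\lambda=1-L$ [12]. Note that $L\lambda=-\lambda$.
5. **Classifying spaces.** For a finite group $\Gamma$, we have $K^{-1}(B\Gamma)=0$ [16].

## 3 Main Results

A *branch* of the inverse compound is a continuous map $\Phi:\mathcal D\to\mathbb R^{n\times m}$ such that $C_k(\Phi(M))=M$ for all $M\in\mathcal D$. The domain $\mathcal D$ may be any set of compounds. We ask:

> *How many branches are needed to cover the compounds of all matrices of rank greater than $r$?*

The choice $r=k$ gives the whole uniqueness range of [2]. The choice $r=m-1$ gives the matrices of full column rank.

**Theorem 1.** Let $2\le k\le r<m\le n$. Let $b$ be the least number of branches whose domains cover $\{C_k(A):A\in\mathbb R^{n\times m},\ \operatorname{rank}(A)>r\}$.

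1. We have $b=1$ if and only if $k$ is odd, or $n=m=r+1$ is odd.
2. If $k$ is even, then $(n-r)(m-r)\le b\le n(m-r)$. Moreover,
$$b=n(m-r)$$
under either of the following conditions:
   - (a) $n$ is divisible by a power of two that is at least $m$;
   - (b) $n\ge 2r(m-r)+r-1$.
3. If $k=r=2$, then $b\ge n(m-2)-2\log_2n-13$.

The upper bounds are achieved by explicit formulas that use only arithmetic operations and one radical.

**Example 1.** For the second compound of $n\times3$ matrices of rank three, $b=1$ if $n=3$, and $b=n$ for every $n\ge4$. For $4\times4$ matrices and $k=r=2$, exactly eight formulas are needed. For $1000\times1000$ matrices and $k=r=2$, we have $997\,968\le b\le998\,000$.

**Remark 1.** An algorithm built from continuous operations and tests computes a branch along each execution path, so it has at least $b$ paths. The obstruction lies in selecting one of $A$ and $-A$, which every algorithm that returns a matrix must do. The theorem does not bound running time.

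The lower bounds follow from the next statement, in which compounds no longer appear.

**Theorem 2.** Let $1\le r<m\le n$. Let $f:\mathbb R^{n\times m}\to\mathbb R^s$ be odd and continuous, and suppose that every zero of $f$ has rank at most $r$.

1. We have $s\ge(n-r)(m-r)$.
2. Under condition (a) or (b), we have $s\ge n(m-r)$.
3. If $r=2$, then $s\ge n(m-2)-2\log_2n-13$.

**Remark 2.** Item 2 is sharp, since one can set $m-r$ columns equal to zero. Unlike Flanders' theorem, it needs some condition on the size: for odd $n=m$, the single odd equation $\det A=0$ forces $\operatorname{rank}(A)\le n-1$.

Section 3.1 constructs the formulas, and Section 3.2 turns branches into odd maps. Sections 3.3–3.5 prove Theorem 2. The pieces are assembled in Section 4.

### 3.1 Constructing the Closed Forms

Fix $I=(i_1,\dots,i_{k+1})\in\mathcal I_{n,k+1}$ and $J=(j_1,\dots,j_{k+1})\in\mathcal I_{m,k+1}$. From the entries of $M$, define $N\in\mathbb R^{(k+1)\times(k+1)}$ and $S,F\in\mathbb R^{n\times m}$ by
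$$
\begin{aligned}
N_{qp}&=(-1)^{p+q}M(I\setminus i_p,\ J\setminus j_q),\\
S_{ij}&=\sum_{\alpha,\gamma\in\mathcal I_{k+1,k-1}}\det(N_{\gamma,\alpha})\,M\big((i,I_\alpha),(j,J_\gamma)\big),\\
F&=\frac{2k\det(N)\,S+(k-1)\,S_{:,J}\,N\,S_{I,:}}{k^2(k+1)}.
\end{aligned}
$$
Here $I_\alpha$ is the subtuple of $I$ in positions $\alpha$, and similarly for $J_\gamma$.

**Lemma 2.** If $M=C_k(A)$ and $\delta=\det(A_{I,J})$, then $\det N=\delta^k$ and $F=\delta^{2k-1}A$.

*Proof.* Put $B=A_{I,J}$. Then $N=\operatorname{adj}(B)$, so $NB=BN=\delta I_{k+1}$ and $\det N=\delta^k$.

Fix $i,j$, and put $u=A_{I,j}$ and $v=A_{i,J}$. For fixed $\gamma$, the Cauchy–Binet formula identifies the sum over $\alpha$ in $S_{ij}$ with the determinant of
$$
\begin{pmatrix}1&0\\0&N_{\gamma,:}\end{pmatrix}
\begin{pmatrix}a_{ij}&v_\gamma\\u&B_{:,\gamma}\end{pmatrix}
=\begin{pmatrix}a_{ij}&v_\gamma\\(Nu)_\gamma&\delta I_{k-1}\end{pmatrix}.
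$$
This determinant is $\delta^{k-1}a_{ij}-\delta^{k-2}\sum_{q\in\gamma}v_q(Nu)_q$. There are $\binom{k+1}2$ choices of $\gamma$, and each $q$ belongs to $\binom k2$ of them. Hence
$$
S=\binom{k+1}2\delta^{k-1}A-\binom k2\delta^{k-2}A_{:,J}NA_{I,:}.
$$
In particular, $S_{:,J}=k\delta^{k-1}A_{:,J}$ and $S_{I,:}=k\delta^{k-1}A_{I,:}$. On substituting into $F$, the terms containing $A_{:,J}NA_{I,:}$ cancel, leaving $\delta^{2k-1}A$. ∎

**Example 2.** For the $4\times4$ matrix of rank three in [2, Example 3], take $k=2$ and $I=J=(1,2,3)$. Reading off the entries of $M$ gives
$$
N=\begin{pmatrix}-15&-11&-16\\-29&45&-12\\21&-13&-6\end{pmatrix}.
$$
Here $\delta=-142$, $S=-284A$ and $F=(-142)^3A$.

A given pair $(I,J)$ may have $\delta=0$. We therefore sum over all pairs, with weights that prevent cancellation.

**Proposition 1.** In Theorem 1, $b=1$ if $k$ is odd or $n=m=r+1$ is odd. In all cases, $b\le n(m-r)$.

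*Proof.* Let $M=C_k(A)$ with $\operatorname{rank}(A)>r$. Suppose that a polynomial map $G$ satisfies $G(M)=\tau A$ with $\tau\ne0$. Then
$$
\Phi_G(M):=\left(\frac{\|M\|^2}{\|C_k(G(M))\|^2}\right)^{1/(2k)}G(M)=\operatorname{sign}(\tau)\,A.\tag{1}
$$
All sums below range over the pairs $(I,J)$, on which $N$, $F$ and $\delta$ depend. At least one $\delta$ is nonzero.

If $k$ is odd, take
$$G=\sum\det(N)F=\Big(\sum\delta^{3k-1}\Big)A.$$
The exponent is even, so (1) returns $A$.

If $k$ is even and $n=m=r+1$ is odd, take
$$G=\sum\det(F)F=\Big(\sum\delta^{(2k-1)(n+1)}\Big)\det(A)\,A.$$
The exponent is again even and $A$ is invertible, so (1) returns $\pm A$.

For any even $k$, take the $n(m-r)$ maps
$$G^{ij}=\sum F_{ij}F=\Big(\sum\delta^{4k-2}\Big)a_{ij}A,\qquad i\in[n],\ j\in[m-r].$$
Each gives a branch on the inputs where it is nonzero. These domains cover all inputs, because a matrix of rank greater than $r$ has a nonzero entry in its first $m-r$ columns. ∎

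### 3.2 Passing from Branches to Odd Maps

The reduction uses only the compact set of well-conditioned matrices
$$\mathcal W_r=\{A\in\mathbb R^{n\times m}:\sigma_1(A)=\dots=\sigma_{r+1}(A)=1\}.$$

**Proposition 2.** Let $k$ be even, and let $\Phi_i:\mathcal D_i\to\mathbb R^{n\times m}$, $i\in[s]$, be continuous. Suppose that for every $A\in\mathcal W_r$ there is an $i$ with
$$C_k(A)\in\mathcal D_i\quad\text{and}\quad\langle\Phi_i(C_k(A)),A\rangle\ne0.$$
Then there is an odd continuous map $f:\mathbb R^{n\times m}\to\mathbb R^s$ all of whose zeros have rank at most $r$.

*Proof.* Let $\mathcal A_i$ be the set of $A\in\mathcal W_r$ for which the $i$th inner product is defined and positive. Since $C_k(-A)=C_k(A)$, the sets $\pm\mathcal A_i$ cover $\mathcal W_r$. Define the odd continuous functions
$$g_i(A)=\operatorname{dist}(-A,\mathcal A_i)-\operatorname{dist}(A,\mathcal A_i),$$
with $g_i=0$ if $\mathcal A_i$ is empty.

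Let $A\in\mathcal A_i$. If $-A$ were a limit of points of $\mathcal A_i$, continuity of $\Phi_i$ at $C_k(A)$ would give $\langle\Phi_i(C_k(A)),-A\rangle\ge0$, which is false. Thus $g_i(A)>0$. It follows that $g=(g_1,\dots,g_s)$ has no zero on $\mathcal W_r$.

For $\operatorname{rank}(A)>r$, put
$$\kappa(A)=A\,\max\{A^\top A,\ \sigma_{r+1}(A)^2\}^{-1/2},$$
where the maximum is applied to the eigenvalues. This map is odd and continuous, and it takes values in $\mathcal W_r$. Set $f(A)=\sigma_{r+1}(A)\,g(\kappa(A))$ if $\operatorname{rank}(A)>r$, and $f(A)=0$ otherwise. Since $g$ is bounded on $\mathcal W_r$, the map $f$ is continuous. ∎

**Remark 3.** Exact inversion is not assumed in Proposition 2. Suppose that a method has fewer continuous pieces than a lower bound in Theorem 2. Then, for some $A\in\mathcal W_r$, its output is orthogonal to $A$. Its relative error with respect to both $A$ and $-A$ is therefore at least one.

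### 3.3 Lower Bounds from Cup Products

For the rest of Section 3, let $f$ be as in Theorem 2. It defines a section of $L^{\oplus s}$ without zeros on $\mathbb P_{>r}$, so
$$x^s=0\quad\text{on }\mathbb P_{>r}.\tag{2}$$

**Lemma 3.** For $0\le j<m$, the class $x^i$ is nonzero on $\mathbb P_{>j}$ whenever $i<(n-j)(m-j)$.

*Proof.* Each of $\mathbb P_1,\dots,\mathbb P_j$ has codimension greater than $i$. By transversality, a generic projective subspace of dimension $i$ misses all of them. The class $x^i$ is nonzero on this subspace. ∎

Together with (2), this proves item 1 of Theorem 2.

*Proof of Theorem 2, item 2, under (a).* Let $q\ge m$ be a power of two dividing $n$. We first show that $x^n=0$ on each $\mathbb P_j$.

The pairs $([A],[v])$, with $v\neq0$ in the row space of $A$, form a projective bundle over $\mathbb P_j$. Pullback to this bundle is injective in cohomology, by the Leray–Hirsch theorem. Let $y$ and $y'$ be the first Stiefel–Whitney classes of the lines spanned by $v\in\mathbb R^m$ and $Av\in\mathbb R^n$. Then $y^m=0$ and $(y')^n=0$. The isomorphism $A\otimes v\mapsto Av$ gives $x=y+y'$. Hence $x^q=(y')^q$, and so $x^n=0$.

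Now cover $\mathbb P$ by $\mathbb P_{>r}$ and open tubular neighborhoods of $\mathbb P_1,\dots,\mathbb P_r$. By (2) and Fact 1, $x^{s+rn}=0$ on $\mathbb P$. Therefore $s+rn\ge nm$. ∎

### 3.4 The Exact Bound for Tall Matrices

Without divisibility, (2) can hold for some $s<n(m-r)$. We obtain more information from the relative Euler class, on which the Steenrod squares must act in a prescribed way.

*Proof of Theorem 2, item 2, under (b).* Put $c=m-r$ and $d=rc$. Condition (b) reads
$$2d-1\le n-r.\tag{3}$$
Suppose that $s<nc$. By appending zero components to $f$, we may assume $s=nc-1$.

**Step 1: a nonzero class on the matrices of rank $r$.** The manifold $Y=\mathbb P_r$ is closed in $X=\mathbb P_{>r-1}$ and has codimension $(n-r)c$. The map $f$ defines $\theta\in H^s(X,X\setminus Y)$ with $\bar\theta=x^s$ and $\operatorname{Sq}\theta=(1+x)^s\theta$.

By (3), $n\ge(r-1)(c+1)$, which is equivalent to $s<(n-r+1)(c+1)$. Lemma 3 thus gives $\theta\ne0$. Write $\theta=\beta u_\nu$, where $\nu$ is the normal bundle of $Y$. Then
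$$0\ne\beta\in H^{d-1}(Y),\qquad \operatorname{Sq}(\beta)\,w(\nu)=(1+x)^{nc-1}\beta.\tag{4}$$

**Step 2: the cohomology of $Y$ in low degrees.** Let $\mathrm{Gr}$ be the Grassmannian of $r$-planes in $\mathbb R^m$, with tautological bundle $Q$. Let $\widehat Y$ be the set of matrices of rank $r$ and norm one. Taking row spaces makes $\widehat Y$ a bundle over $\mathrm{Gr}$. Its fiber is homotopy equivalent to the manifold of orthonormal $r$-frames in $\mathbb R^n$, which is $(n-r-1)$-connected.

The space $(\widehat Y\times S^\infty)/\{\pm1\}$ is homotopy equivalent to $Y$. It is a bundle over $\mathrm{Gr}\times\mathbb{RP}^\infty$ with the same fiber. Consequently, the map
$$H^*(\mathrm{Gr})[x]\longrightarrow H^*(Y)\tag{5}$$
is bijective in degrees below $n-r$ and injective in degree $n-r$. By (3), we can therefore write
$$\beta=\sum_{i=1}^{d}\beta_i\,x^{i-1},\qquad\beta_i\in H^{d-i}(\mathrm{Gr}).$$

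**Step 3: the normal bundle.** At $A$, the normal space to the matrices of rank $r$ is $\operatorname{Hom}(\ker A,\mathbb R^n/\operatorname{im}A)$. Passing to projective space tensors it with $L$. The kernel bundle is $Q^\perp$ and the image bundle is $L\otimes Q$. Hence
$$\nu\oplus(Q^\perp\otimes Q)\cong(L\otimes Q^\perp)^{\oplus n}.$$
Thus $w(\nu)$ is the image under (5) of
$$\omega=w(L\otimes Q^\perp)^n\,w(Q^\perp\otimes Q)^{-1}.$$
Modulo classes of positive degree on $\mathrm{Gr}$, we have $\omega\equiv(1+x)^{nc}$.

**Step 4: the contradiction.** By (4), the element
$$\rho=\operatorname{Sq}(\beta)\,\omega+(1+x)^{nc-1}\beta\in H^*(\mathrm{Gr})[x]$$
lies in the kernel of (5). Let $i$ be the largest index with $\beta_i\ne0$. Neither $\operatorname{Sq}$ nor multiplication by $\omega$ lowers the degree on $\mathrm{Gr}$. Since $\operatorname{Sq}x=x(1+x)$, the component of $\rho$ in $H^{d-i}(\mathrm{Gr})[x]$ is
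$$\beta_i\,x^{i-1}(1+x)^{nc-1}\big((1+x)^i+1\big).$$
Its lowest term is $\beta_ix^{i-1+p}$, where $p$ is the largest power of two dividing $i$. This term is nonzero, and its total degree is
$$d-1+p\le2d-1\le n-r.$$
This contradicts the injectivity of (5). ∎

### 3.5 Rank Two in All Sizes

For square matrices, the class $\beta$ generally lies outside the range in which (5) is bijective. When $r=2$, we can use Adams operations instead.

Put $Z=\mathbb P_1\cup\mathbb P_2$ and $h=\lceil n/2\rceil$. If $R\in\mathbb Z[z,z^{-1}]$ satisfies $R(z)=R(z^{-1})$, then $R$ is an integer polynomial in $z+z^{-1}$. We write $R[\eta]$ for the result of substituting a class $\eta$ for $z+z^{-1}$. Define such a Laurent polynomial $P$ by
$$P(z)=(2-y)^h+(2+y)^h,\qquad y^2=z+2+z^{-1}.$$
This makes sense because only even powers of $y$ occur. Note that $P(1)=4^h$, and that $0<P(z)\le4^h$ on the unit circle.

**Lemma 4.** There is a class $\eta\in K(Z)$ such that:

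1. $\psi^i\eta=(z^i+z^{-i})[\eta]$ for all $i\ge1$;
2. $(\eta-2)^{h+1}=0$;
3. $2\lambda P[\eta]=0$.

The proof is in Appendix A. We combine this lemma with an arithmetic one.

**Lemma 5.** Let $\varphi$ be an additive map from $\mathbb Z[z,z^{-1}]$ to a finite abelian $2$-group. Suppose that $\varphi(z^{ij})=\varphi(z^j)$ for all odd integers $i$ and all integers $j$. Suppose also that $\varphi$ vanishes on the ideal generated by $(z-1)^{2h+2}$ and $4P$. If $q$ is the least power of two greater than $2h+2$, then
$$4^{h+1}q\,\varphi(1)=0.$$

*Proof.* For $j\neq0$, the value $\varphi(z^j)$ depends only on the largest power of two dividing $j$. Hence $\varphi(z^{j+q})=\varphi(z^j)$ when $q\nmid j$. When $q\mid j$, expand
$$\varphi\big(z^j(z-1)^{2h+2}\big)=\varphi\big((z-1)^{2h+2}\big).$$
For $1\le l\le2h+2$, the terms with exponents $j+l$ and $l$ cancel, leaving $\varphi(z^j)=\varphi(1)$. Thus $\varphi$ also vanishes on the ideal generated by $z^q-1$.

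Let $\zeta^q=1$. The number $P(\zeta)$ is an algebraic integer, and all its conjugates lie in $(0,4^h]$. The prime $2$ is totally ramified in the $q$th cyclotomic field, so these conjugates have the same $2$-adic valuation. Their product is a positive integer, which shows that this valuation is at most $2h$. Therefore $4^h/P(\zeta)$ is integral at $2$.

It follows that the polynomial
$$R(z)=\sum_{l=0}^{q-1}\Big(\sum_{\zeta^q=1}\frac{4^h\zeta^{-l}}{P(\zeta)}\Big)z^l$$
has coefficients integral at $2$. They are rational by Galois invariance, so $eR\in\mathbb Z[z]$ for some odd integer $e$. Fourier inversion gives $R(\zeta)P(\zeta)=4^hq$ for every $q$th root of unity $\zeta$. Hence $eRP\equiv4^hqe$ modulo $z^q-1$, and
$$4^{h+1}qe\,\varphi(1)=\varphi(4eRP)=0.$$
Since $e$ is odd, the claim follows. ∎

*Proof of Theorem 2, item 3.* Put $t=\lceil s/2\rceil$, and regard $f$ as a section of $(L\otimes\mathbb C)^{\oplus t}$. It defines a class $\theta\in K(\mathbb P,\mathbb P\setminus Z)$.

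The compact semialgebraic set $Z$ is a deformation retract of an open neighborhood. Extend a class $\xi\in K(Z)$ to this neighborhood and multiply it by $\theta$. By excision, the product lies in $K(\mathbb P,\mathbb P\setminus Z)$. Denote its image in $\widetilde K(\mathbb P)$ by $\mu(\xi)$. Then
$$\mu(1)=\lambda^t=2^{t-1}\lambda,\qquad\mu(L\xi)=-\mu(\xi).$$
For odd $i\geq1$, both $\psi^i$ and multiplication by $1+L+\dots+L^{i-1}$ act as the identity on $\widetilde K(\mathbb P)$. Fact 3 therefore gives
$$\mu(\xi)=\psi^i\mu(\xi)=(1+L+\dots+L^{i-1})^t\mu(\psi^i\xi)=\mu(\psi^i\xi).$$

Define $\varphi(R)=\mu\big((R(z)+R(z^{-1}))[\eta]\big)$. Item 1 of Lemma 4 gives the invariance required in Lemma 5. Items 2 and 3 give the required vanishing, since
$$(z-1)^2=z(z+z^{-1}-2)\quad\text{and}\quad\mu(2\lambda\xi)=4\mu(\xi).$$
As $\varphi(1)=2^t\lambda$, Lemma 5 and Fact 4 yield
$$t+2h+2+\log_2q\ \ge\ \lfloor(nm-1)/2\rfloor\ \ge\ nm/2-1.$$
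Finally, $2t\le s+1$, $4h\le2n+2$ and $q\le4h+4\le4n$. Substituting these bounds gives $s\ge n(m-2)-2\log_2n-13$. ∎

## 4 Proof of Theorem 1

Proposition 1 gives all the upper bounds, by formulas of the form (1).

For the lower bounds, let $k$ be even and take a cover by $b$ branches. By Lemma 1, a branch defined at $C_k(A)$, with $A\in\mathcal W_r$, returns $\pm A$. Proposition 2 thus provides an odd continuous map $f:\mathbb R^{n\times m}\to\mathbb R^b$ whose zeros have rank at most $r$. Theorem 2 now gives the lower bounds in items 2 and 3.

It remains to prove necessity in item 1. Suppose that $k$ is even and $b=1$. Then $(n-r)(m-r)\le1$, so $n=m=r+1$. If $n$ were even, block diagonal rotations would join $I_n$ to $-I_n$ through invertible matrices. The odd scalar function $f$ would vanish somewhere on this path, which is impossible. Hence $n$ is odd. ∎

## 5 Conclusion

For odd $k$, the closed form of [2] extends to the whole range in which the inverse compound is unique. For even $k$, a single formula covers that range only in the case $n=m=k+1$ already treated there. In general, $n(m-k)$ formulas suffice. For even $k$, this number is optimal under condition (a) or (b) with $r=k$, and for $k=2$ it is always optimal up to an additive logarithm.

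Two gaps remain. We do not know whether the logarithmic term can be removed. For even $k$ and $r\ge3$ outside conditions (a) and (b), Theorem 1 determines $b$ in general only within a factor $n/(n-r)$.

## Appendix A: Proof of Lemma 4

We construct $\eta$ on a larger space, where identities can be checked on two open sets. Let $Z^\infty\supset Z$ be the direct limit, under padding by zeros, of the projectivized sets of matrices of rank one or two. Cover it by
$$O_1=\{\sigma_1>\sigma_2\},\qquad O_2=\{\sigma_2>0\},$$
and put $O_{12}=O_1\cap O_2$.

On $O_1$, the first right singular vector spans a line bundle $T_1$. On $O_2$, the row spaces form a plane bundle $Q$, with determinant line bundle $D$. On $O_{12}$, the two right singular vectors give $Q=T_1\oplus T_2$ and $D=T_1T_2$.

The singular value decomposition identifies $O_{12}$ with $(0,1)\times(\mathcal V\times\mathcal V)/\{\pm1\}^3$. Here $\mathcal V$ is the contractible space of orthonormal $2$-frames in $\mathbb R^\infty$. The group acts freely, by changing the signs of the two pairs of singular vectors and of the matrix. By Fact 5, $K^{-1}(O_{12})=0$. The Mayer–Vietoris sequence then shows that
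$$K(Z^\infty)\longrightarrow K(O_1)\oplus K(O_2)\quad\text{is injective.}\tag{6}$$

**Item 1.** On $O_{12}$, we have $\psi^2Q=T_1^2+T_2^2=2$. Hence there is a unique class $\eta\in K(Z^\infty)$ that equals $2$ on $O_1$ and $\psi^2Q$ on $O_2$. Put $E_\pm=1\pm Q+D$. On $O_2$,
$$
\begin{gathered}
\psi^i\eta=(z^i+z^{-i})[\eta],\qquad\eta-2=-E_-E_+,\\
P[\eta]=E_-^h+E_+^h+2^{2h-1}(1-D).
\end{gathered}\tag{7}
$$
These identities can be checked on characters of the structure group $\mathrm O(2)$. At a rotation by $\vartheta$, the characters of $Q,D,\eta$ are $2\cos\vartheta,\ 1,\ 2\cos2\vartheta$. At a reflection, they are $0,-1,2$. The first identity also holds on $O_1$, so (6) proves item 1.

**Item 2.** Where defined, $T_1,T_2,Q$ are subbundles of the trivial bundle $\mathbb R^\infty$. So are $LT_1,LT_2,LQ$, through the map $A\otimes v\mapsto Av$. Over $Z$, all six lie in $\mathbb R^{2h}=\mathbb C^h$.

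For each of these bundles $V$, projection onto the first $2h$ coordinates is a section of $\operatorname{Hom}_{\mathbb R}(V,\mathbb C^h)$ without zeros over $Z$. Let $u_V$ be its Euler class relative to the part of $Z$ on which $V$ is defined. By Fact 3,
$$\bar u_V=2^{h-1}(1-V)\ \text{ if $V$ is a line bundle},\qquad\bar u_Q=E_-^h,\qquad\lambda\bar u_{LQ}=\lambda E_+^h.$$
In particular, $E_-^h=0$ on $O_2\cap Z$, and so $(\eta-2)^h=0$ there by (7). Since $\eta-2=0$ on $O_1$, Fact 1 proves item 2.

**Item 3.** Over $O_2\cap Z$, the Clifford product of an orthonormal basis of $Q\subset\mathbb R^{2h}$ acts invertibly on a half-spin module $\mathbb C^{2^{h-1}}$. This product depends only on the orientation of the basis, and it changes sign when the orientation is reversed. It therefore trivializes $D\otimes\mathbb C^{2^{h-1}}$. Hence there is a class $u_D\in K(O_2,O_2\cap Z)$ with $\bar u_D=2^{h-1}(1-D)$.

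Put $v=u_{T_1}+u_{LT_1}\in K(O_1,O_1\cap Z)$. Then $\lambda\bar v=2^h\lambda$. By Fact 1, every $u\in K(O_{12},O_{12}\cap Z)$ satisfies
$$2^h\lambda u=\lambda\bar u\,v.\tag{8}$$
On $O_{12}$, we have $u_Q=u_{T_1}u_{T_2}=2^{h-1}(1-T_1)u_{T_2}$, and likewise $u_{LQ}=2^{h-1}(1-LT_1)u_{LT_2}$. Applying (8) to $u_{T_2}$, $u_{LT_2}$ and $u_D$ gives
$$
\begin{aligned}
2\lambda u_Q&=2^{h-1}\lambda(1-T_1)(1-T_2)\,v,\\
2\lambda u_{LQ}&=2^{h-1}\lambda(1+T_1)(1+T_2)\,v,\\
2^{h+1}\lambda u_D&=2^{h-1}\lambda(2-2T_1T_2)\,v.
\end{aligned}
$$
The right-hand sides sum to $2^{h+1}\lambda v$. Thus the relative classes
$$2^{h+1}\lambda v\ \text{ on }O_1,\qquad2\lambda(u_Q+u_{LQ}+2^hu_D)\ \text{ on }O_2$$
agree on $O_{12}$. By the relative Mayer–Vietoris sequence, they are restrictions of one class $\xi\in K(Z^\infty,Z)$.

On $O_1$, we have $\bar\xi=2\cdot4^h\lambda=2\lambda P[\eta]$. On $O_2$, we have $\bar\xi=2\lambda P[\eta]$ by (7). By (6), this equality holds on $Z^\infty$. Since $\xi$ is relative to $Z$, the class $2\lambda P[\eta]$ vanishes on $Z$. ∎
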